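# Value Distinguishability for PAC Reinforcement Learning in Non-Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning in non-Markov decision processes that admit a Markov abstraction, a map from histories to finitely many states that preserves the dynamics. Automata-based algorithms reconstruct the abstraction. Their guarantees therefore depend on the least distance $\mu$ between the futures of any two states under random play. We show that only states with different optimal values need to be distinguishable, and only in proportion to that difference. The resulting parameter $\nu$ is never smaller than $\mu$, and it can equal one when $\mu$ is exponentially small.

For abstractions computed by automata, our algorithm finds an $\epsilon$-optimal policy in $\tilde O(\nu^{-2}\epsilon^{-2})$ episodes, times a polynomial in the size of the process. This dependence on $\nu$ and $\epsilon$ is optimal up to logarithms. We also obtain polynomial bounds for abstractions that no finite automaton computes. Both results follow from a guarantee that needs no distinguishability assumption.

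## 1 Introduction

In non-Markov Reinforcement Learning (RL), the outcome of an action may depend on everything that has happened in the episode. Ronca, Paludo Licks and De Giacomo [2022] consider processes whose histories can be summarised by a finite *Markov abstraction*. Their main theorem gives a Probably Approximately Correct (PAC) guarantee for an agent that learns the abstraction as an automaton while running a Markov RL algorithm on it. The automata learner must tell every two states apart, at a cost that grows with the inverse of their *distinguishability* $\mu$. Those authors identify a small $\mu$ as the reason their method fails on several benchmarks, and they ask for agents that rely less on automata learning.

We give an agent that never identifies the abstraction. It predicts the future of the histories that its current policy generates, and it keeps optimistic values as functions of those predictions. This strengthens the theorem of Ronca et al. in three ways.

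1. **A weaker parameter, at the optimal rate.** We replace $\mu$ by the *value distinguishability* $\nu\ge\mu$. States with equal optimal values may be arbitrarily hard to tell apart, even if the agent must keep track of them to act well. For automata, the rate $\nu^{-2}\epsilon^{-2}$ is tight up to logarithms.
2. **A guarantee for every instance.** However small $\nu$ is, the agent matches every *certificate*, a lower bound on the value that withstands the exchange of similar-looking histories.
3. **Abstractions beyond automata.** The abstraction may be any member of a finite class $\Phi$ of functions on histories. The cost grows with $\ln|\Phi|$.

Apart from calls to a distribution learner, the agent runs in polynomial time. Under the distinguishability assumption of Ronca et al. those calls are polynomial too, so their polynomial-time guarantee is recovered. Under ours alone, polynomial time would yield an efficient algorithm for noisy parity.

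Processes described by automata are known as Regular Decision Processes (RDPs) [Brafman and De Giacomo, 2019]. Their first PAC bound [Ronca and De Giacomo, 2021] depends on $\mu$ and on how easily random play reaches each state. Cipollone et al. [2023] give offline bounds, and Deb et al. [2025] improve them by measuring distinguishability with formal languages. Murjani and Patel [2026] show how to decide whether the parameter is positive. In these works distinguishability concerns pairs of states regardless of their values.

Weakly revealing POMDPs [Liu et al., 2022] and stable predictive state representations [Chen et al., 2022] ask that known tests determine all predictions about the future. Closer to our condition are the value link functions of Uehara et al. [2022a], which express the values of a class of policies as expectations of functions of future observations. Uehara et al. [2022b] use such a linear relation for the optimal action values, assuming deterministic latent transitions and an action gap. We need no linearity, determinism or gap. Algorithms that use only the optimal state values are known when the agent can reset to visited states [Weisz et al., 2021; Mhammedi et al., 2024]. Our agent cannot reset. Bounds for selecting among arbitrary abstractions or environments grow polynomially with the number of candidates [Maillard et al., 2011; Lattimore et al., 2013].

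Several ideas come from earlier work. That only value-relevant distinctions matter is the theme of [McCallum, 1995; Hutter, 2016]. We describe histories by their predictions as in [Littman et al., 2001], keep Lipschitz upper bounds on values as in [Pazis and Parr, 2013], and train policies forward in time as in [Ross and Bagnell, 2010]. Certificates are a metric version of game-based abstraction [Kwiatkowska et al., 2006].

Appendix A contains the deferred proofs, and Appendix B the example domains.

## 2 Preliminaries

**Non-Markov Decision Processes.** Fix finite sets $A$ of actions, $O$ of observations and $R$ of rewards. Let $Y=O\times R$, and let $r(y)$ be the reward in $y\in Y$. A *history* of length $t$ is an element of $(AY)^t$, and $h_0$ is the empty history. A *Non-Markov Decision Process* (NMDP) assigns to every history $h$ and action $a$ a distribution $D(\cdot\mid h,a)$ on $Y\cup\{\zeta\}$, where $\zeta$ ends the episode. A policy maps histories to distributions on $A$. A history is *reachable* if it has positive probability under the uniform policy.

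**Episodic RL.** The agent plays episodes of an unknown NMDP $\mathcal P$. We write $v_\pi(h)$ for the expected remaining reward under $\pi$, and $v_*(h)=\sup_\pi v_\pi(h)$. A policy is *$\epsilon$-optimal* if $v_\pi(h_0)\ge v_*(h_0)-\epsilon$. Rewards are scaled so that $R\subseteq[0,1]$ and $v_*\le1$ on reachable histories.

An integer $L$ bounds the expected number of remaining actions, from every reachable history and under every policy. By Markov's inequality applied $\lambda$ times, an episode survives $2L\lambda$ further steps with probability at most $2^{-\lambda}$. The notation $\tilde O$ hides logarithmic factors, including those in $1/\delta$. Arithmetic operations and square roots have unit cost.

**Hellinger Distance.** Let $\mathrm{He}(P,Q)=\|\sqrt P-\sqrt Q\|_2$. This metric does not increase under marginalisation. It satisfies $\mathrm{TV}\le\mathrm{He}\le\sqrt{2\,\mathrm{TV}}$, where $\mathrm{TV}$ is total variation. For two joint laws of $(X,Z)$ we use the standard inequality

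$$\mathbb E_{X\sim P}\,\mathrm{He}^2(P_{Z|X},Q_{Z|X})\le4\,\mathrm{He}^2(P,Q).\tag{1}$$

Indeed, the square root of the left side is $\mathrm{He}(P,P_XQ_{Z|X})$, which is at most $\mathrm{He}(P,Q)+\mathrm{He}(Q_X,P_X)$.

**Nodes.** A *node* $x=(\mathcal M,h)$ consists of an NMDP and a history. We write $D(\cdot\mid x,a)$ for its dynamics and $xay$ for $(\mathcal M,hay)$. A history $h$ on its own stands for $(\mathcal P,h)$. For a function $g$ on nodes, let

$$T_ag(x)=\sum_{y\in Y}D(y\mid x,a)\big(r(y)+g(xay)\big),\qquad Tg=\max_aT_ag.$$

The Bellman equation reads $v_*=Tv_*$.

Let $F_k(x)$ be the law of the next $k$ steps from $x$ under the uniform policy, cut short if the episode ends. Define the pseudometric

$$d_k(x,x')=\mathrm{He}\big(F_k(x),F_k(x')\big),$$

which is non-decreasing in $k$. For reachable histories, $F_\infty$ and $d_\infty$ refer to the whole remainder of the episode. Remainders that end within $k$ steps contribute equally to $d_k^2$ and $d_\infty^2$. The others contribute to $d_\infty^2$ at most their total mass under the two laws. Hence

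$$d_\infty(h,h')^2\le d_{2L\lambda}(h,h')^2+2\cdot2^{-\lambda}.\tag{2}$$

## 3 Value Distinguishability

**Definition 1.** A map $\alpha$ from histories to a finite set $S$ is a *Markov abstraction of depth $k\ge1$* if $\alpha(h)=\alpha(h')$ implies $F_k(h)=F_k(h')$ for all reachable $h,h'$. It is *recursive* if $\alpha(hay)=\tau(\alpha(h),a,y)$ for some transition function $\tau$.

Depth one is the notion defined by Ronca et al. [2022]. Their passage from abstractions to automata also uses recursiveness, which does not follow from depth one (see Majority Bandit in Appendix B). Their algorithm thus applies to recursive abstractions. By induction, a recursive abstraction of depth one has every depth.

The usual distinguishability $\mu$ is the largest number in $[0,1]$ with the following property: whenever reachable histories have $F_\infty(h)\ne F_\infty(h')$, the probabilities of some prefix under these two laws differ by at least $\mu$. We ask for less.

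**Definition 2.** The *value distinguishability* $\nu_k$ is the largest number in $[0,1]$ such that

$$d_k(h,h')\ge\nu_k\,|v_*(h)-v_*(h')|$$

for all reachable $h,h'$ of equal length. We write $\nu=\nu_\infty$, so that $\nu_1\le\nu_2\le\dots\le\nu$.

The next notion provides a benchmark even when $\nu$ is tiny.

**Definition 3.** A function $w$ from reachable histories to $[0,1]$ is a *$(\kappa,k)$-certificate with slack $\eta\ge0$* if, for all reachable $h,h'$ of equal length,

$$w(h)\le Tw(h')+\kappa\,d_k(h,h')+\eta.\tag{3}$$

Informally, $w$ remains achievable if an adversary may replace $h$ by $h'$ before each step, paying the agent $\kappa d_k(h,h')+\eta$. Three examples follow directly from (3).

- If $\kappa\ge1/\nu_k$, then $v_*$ is a certificate with no slack.
- If a policy has $|v_\pi(h)-v_\pi(h')|\le\kappa d_k(h,h')+\eta$ on these pairs, then $v_\pi$ is a certificate with slack $\eta$, because $v_\pi\le Tv_\pi$.
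- Let $\alpha$ be recursive, and let $G$ be the set of states visited by one optimal Markov policy. Suppose each state of $G$ is at $d_\infty$-distance at least $1/\kappa$ from all other states. Then $v_*(h)\mathbf 1\{\alpha(h)\in G\}$ is a $(\kappa,\infty)$-certificate with no slack. Pairs of states outside $G$ are unconstrained.

### 3.1 Related Classes of Decision Processes

**Theorem 1.** *(i) Every NMDP has $\nu\ge\mu$. (ii) If $v_*(hay)$ depends only on $y$ and the length of $h$, then $\nu_1\ge1/(2\sqrt{|A|})$.*

*Proof.* (i) The uniform policy tries every action, so $F_\infty(h)$ determines $v_*(h)$. Histories with different values therefore have $d_\infty\ge\mathrm{TV}\ge\mu$, and their values differ by at most one.

(ii) For $h,h'$ of equal length, $T_av_*(h)$ and $T_av_*(h')$ are expectations of the same $[0,2]$-valued function of the next outcome. They differ by at most

$$2\,\mathrm{He}\big(D(\cdot\mid h,a),D(\cdot\mid h',a)\big)\le2\sqrt{|A|}\,d_1(h,h').$$

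Take the maximum over $a$. ∎

**MDPs.** Part (ii) covers every Markov Decision Process, although its $\mu$ may be arbitrarily small. It still applies if an arbitrary function of the history permutes the actions, since this leaves optimal values unchanged. Rotating MAB and Rotating Maze [Abadi and Brafman, 2020] have this form. Ronca et al. [2022] report that their method does not converge on the larger Rotating Mazes.

**RDPs.** These are the processes with a recursive abstraction. The proof of (i) also applies when $\mu$ is measured by a language metric, or by total variation, under the uniform policy. Cued Corridor (Appendix B) has $O(m)$ states and $\nu_1=1$, while all these versions of $\mu$ are at most $2^{-m}$. Hidden Lock has $\nu_1=1$, although identifying its abstraction takes exponentially many episodes.

**POMDPs.** When finitely many beliefs are reachable, the belief is a recursive abstraction. Definition 2 then requires neither linearly independent predictions nor a value that is linear in them. Both properties fail in Cued Corridor.

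## 4 Non-Markov RL without Identifying the Abstraction

The algorithm has two modules. One predicts the future along a given policy. The other turns predictions into upper bounds on values.

### 4.1 First Module: Distribution Learning

Let $\mathcal M^\sigma_\ell$ denote the law of the first $\ell$ steps of $\mathcal M$ under a policy $\sigma$.

**Guarantees 1.** There is a function $N(\ell,\beta,\delta)$, non-decreasing in $\ell$, with the following property. Given $\sigma,\ell,\beta,\delta$, the module plays at most $N(\ell,\beta,\delta)$ episodes and returns an NMDP $\mathcal M$. With probability at least $1-\delta$, it holds that $\mathrm{He}(\mathcal P^\sigma_\ell,\mathcal M^\sigma_\ell)\le\beta$.

The hypothesis need not share any structure with $\mathcal P$, and it may be wrong under other policies. Standard techniques provide two implementations.

**Theorem 2.** *(i) Let $\Phi$ be a known finite set of maps from histories to $\{1,\dots,n\}$ that contains a Markov abstraction of $\mathcal P$. Maximum likelihood satisfies Guarantees 1 with*

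$$N=\tilde O\big((n|A||Y|+\ln|\Phi|)/\beta^2\big).$$

*(ii) Suppose $\mathcal P$ has a recursive abstraction with at most $n$ states and known distinguishability $\mu>0$. State merging satisfies Guarantees 1, with episodes and expected time polynomial in $n,|A|,|Y|,L,\ell,1/\mu,1/\beta,\ln(1/\delta)$ and $1/\delta$. Its output has a recursive abstraction with at most $n$ states.*

*Proof sketch.* For (i), the maximiser is determined by a map in $\Phi$ and a table of counts, so a union bound applies. For (ii), we grow an automaton until $\sigma$ rarely leaves it, following [Clark and Thollard, 2004; Palmer and Goldberg, 2007]. ∎

The factor $1/\delta$ in (ii) can be removed by repetition, as shown at the end of Appendix A.1. We use that version below.

### 4.2 Second Module: Optimistic Planning

Fix a finite depth $k$, a bound $n$ on the number of states, a number of rounds $K$, and $\kappa\ge1$, $\epsilon,\delta\in(0,1)$. Set

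$$\Lambda=4\kappa\sqrt{|A|},\qquad H=2L\lambda,\qquad\beta=\frac{\epsilon}{100\,\Lambda H\sqrt n},\qquad J=\Big\lceil\frac2{\beta^2}\ln\frac{2K(H+3)}\delta\Big\rceil,$$

where $\lambda$ is the least positive integer for which $2^\lambda\ge2/\beta^2$. Since $1/\beta$ is linear in $\lambda$, we have $\lambda=O(\ln(2n|A|L\kappa/\epsilon))$.

For each $t<H$, the module keeps a *library* $\mathcal L_t$ of lists, each containing at most $J$ nodes. For a non-empty subcollection $B$ of the entries of one list, counted with multiplicity, let $\rho(B)=3\beta\sqrt{J/|B|}$. Define $g_H\equiv1$ and, for every node $z$,

$$g_t(z)=\min\Big\{1,\ \min_B\Big[\frac1{|B|}\sum_{x\in B}\big(Tg_{t+1}(x)+\kappa\,d_k(z,x)\big)+2\Lambda\rho(B)\Big]\Big\}.\tag{4}$$

Here $B$ ranges over all such subcollections of the lists in $\mathcal L_t$, and an empty minimum is $+\infty$.

The nodes in a list will be accurate only on average, and the agent will not know which ones are wrong. The quantity $\rho(B)$ will bound the average error of every $B$ simultaneously. The analysis can then choose $B$ using the true abstraction, which the agent never sees.

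Each $g_t$ takes values in $[0,1]$, is $\kappa$-Lipschitz for $d_k$, and can only decrease when lists are added. For each size $|B|$, the best $B$ consists of the smallest summands, so (4) is evaluated by sorting.

**Lemma 1.** *Let $g$ be a $[0,1]$-valued function on nodes that is $\kappa$-Lipschitz for $d_k$. Then $Tg$ and every $T_ag$ are $\Lambda$-Lipschitz for $d_{k+1}$.*

### 4.3 Overall Approach

**Algorithm 1** (`OptimisticNonMarkovRL`)

```text
 1  L_t ← ∅ for every t < H
 2  repeat K times
 3      compute g_H, …, g_0 by (4)
 4      π ← the uniform policy
 5      for t = 0, …, H−1
 6          M_t ← DistributionLearning(π, t+k+1, β, δ/(2KH))
 7          on histories h of length t, set π(h) ← argmax_a T_a g_{t+1}(M_t, h)
 8      play J episodes with π; record their mean total reward over the first H steps
 9      for t = 0, …, H−1
10          add to L_t the list with one node (M_t, h) for each of these
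            episodes that reaches a history h of length t
11  return the policy with the highest recorded mean
```

Lines 5–7 build a policy one step at a time. When $\mathcal M_t$ is learned, the first $t$ decisions are final and the later ones are still uniform. So $\mathcal M_t$ predicts $F_{k+1}$ well on exactly the distribution of histories on which it will be used. Lines 8–10 evaluate the policy and store these predictions for later rounds.

**Theorem 3.** *Let $\mathcal P$ admit a Markov abstraction of depth $k$ with at most $n$ states, and assume Guarantees 1. Run Algorithm 1 with $K=\lceil8nH/\epsilon\rceil$. If the abstraction has depth $k+1$, one may take $K=nH\lambda$ instead. With probability at least $1-\delta$, the returned policy $\hat\pi$ satisfies*

$$v_{\hat\pi}(h_0)\ge w(h_0)-H\eta-\epsilon/2$$

*for every $\eta$ and every $(\kappa,k)$-certificate $w$ with slack $\eta$. The number of episodes is at most*

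$$K\Big(H\cdot N\big(H+k,\beta,\tfrac{\delta}{2KH}\big)+J\Big).$$

*Outside the first module, the algorithm uses $\mathrm{poly}(K,H,J,|A|,|Y|)$ arithmetic operations and evaluations of $D$ and $d_k$ on hypotheses. The same bound holds for evaluating any of its policies.*

*Proof sketch.* The functions $g_t$ stay above every certificate, up to its slack. The policy of a round attains $g_0(h_0)$ up to the Bellman residual of $g$ along its episodes. A large residual forces some $g_t$ to drop at some state, and the total drop is at most $nH$. At depth $k+1$, a large residual also halves the uncertainty about some state. This can happen only logarithmically often for each state and time step. ∎

**Corollary 1.** *In each of the following cases, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$.*

*(a) Suppose $\mathcal P$ has a recursive abstraction with at most $n$ states. With $k=H$ and $\kappa=1/\nu$, the number of episodes is*

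$$\tilde O\Big(\frac{n^3|A|^2|Y|\,L^4}{\nu^2\,\epsilon^2}\Big).$$

*The running time outside the first module is polynomial.*

*(b) Suppose $\Phi$ is as in Theorem 2(i), with no recursiveness assumed, and $\nu_1>0$. With $k=1$ and $\kappa=1/\nu_1$, the number of episodes is*

$$\tilde O\Big(\frac{n^2|A|\,L^4\,(n|A||Y|+\ln|\Phi|)}{\nu_1^2\,\epsilon^3}\Big).$$

*The running time outside the first module is polynomial if the maps in $\Phi$ can be evaluated in polynomial time.*

*(c) Under the assumptions of Theorem 2(ii), take $k=H$ and $\kappa=1/\mu$. The episodes and the total expected time are polynomial in $n,|A|,|Y|,L,1/\mu,1/\epsilon,\ln(1/\delta)$.*

The agent need not know $\nu$ or $\nu_1$. It can run the algorithm with $\kappa=2^i$ and confidence $\delta/2^{i+1}$ for $i=0,1,\dots$, keeping the policy with the highest recorded mean. With probability at least $1-\delta$, that policy becomes $\epsilon$-optimal within the stated number of episodes and remains so.

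## 5 Lower Bounds

The dependence on $\nu$ and $\epsilon$ in Corollary 1(a) is optimal up to logarithms.

**Theorem 4.** *Let $\bar\nu\in(0,1]$ and $\epsilon\in(0,1/16]$. There is a family of RDPs with $|A|=|O|=|R|=2$, with $n,L=O(\ln(1/(\bar\nu\epsilon)))$, and with $\nu\ge\nu_1\ge\bar\nu$, for which the following holds. If an algorithm plays at most $E$ episodes and returns an $\epsilon$-optimal policy with probability at least $3/4$ on every member, then*

$$E+1\ge\frac1{800\,\bar\nu^2\epsilon^2}.$$

*Proof sketch.* We use a combination lock, cf. [Krishnamurthy et al., 2016], with prize $4\epsilon$. Its observations have bias $4\bar\nu\epsilon$ for as long as the actions are correct. The agent must either guess the combination or detect the bias. ∎

The cost of the first module is also unavoidable. We adapt the construction of Kearns et al. [1994], used for RDPs in [Ronca and De Giacomo, 2021]. The *noisy parity assumption* concerns examples $(z,b)$ with $z$ uniform in $\{0,1\}^m$. It states that no polynomial-time algorithm distinguishes, with constant advantage, uniform labels $b$ from labels given by an unknown parity of $z$ and flipped with probability $1/4$.

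**Theorem 5.** *Under the noisy parity assumption, no algorithm running in time polynomial in $n,|A|,|Y|,L$ returns, with probability at least $3/4$, a polynomial-time computable $1/8$-optimal policy for every RDP with $\nu_1=1$.*

*Proof.* Consider the process that shows $m$ fair bits. It then pays reward one with probability $3/4$ if the action equals the unknown parity, and with probability $1/4$ otherwise. The next action ends the episode. The process has $O(m)$ states, and histories of equal length have equal optimal values, so $\nu_1=1$.

An example $(z,b)$ simulates an episode: show $z$, and pay one if the action equals $b$. With parity labels, a $1/8$-optimal policy has value at least $5/8$. With uniform labels, every policy has value $1/2$. Testing the returned policy on fresh examples distinguishes the two cases. ∎

## 6 Conclusion and Future Work

PAC learning with a Markov abstraction does not require learning the abstraction. It suffices that histories with different optimal values have different futures, and for automata we have determined the price in $\nu$ and $\epsilon$ up to logarithms.

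Some questions remain open. We do not claim optimal exponents for $n$, $|A|$ and $L$. When all states are well separated and easy to reach, earlier bounds that add $\mu^{-2}$ and $\epsilon^{-2}$ can be smaller than ours. For non-recursive abstractions, a factor $1/\epsilon$ separates our upper and lower bounds. Finally, comparing histories under learned policies, in place of the uniform one, may allow a still weaker condition.

## A Proofs

### A.1 Proof of Theorem 2

**(i)** Play $N$ episodes with $\sigma$ and keep their first $\ell$ steps. Maximise the likelihood over the processes $D(\cdot\mid h,a)=p(\cdot\mid\phi(h),a)$, where $\phi\in\Phi$ and $p$ is any table of distributions.

For fixed $\phi$, the empirical frequencies are a maximiser; we use the uniform distribution on unvisited pairs. The output therefore lies in a set, fixed in advance, of at most $|\Phi|(N\ell+1)^{n|A|(|Y|+1)}$ processes. Its likelihood is at least that of $\mathcal P$.

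Fix $\mathcal M$ in this set with $\mathrm{He}(\mathcal P^\sigma_\ell,\mathcal M^\sigma_\ell)>\beta$. The square root of its likelihood ratio against $\mathcal P$ has expectation at most $(1-\beta^2/2)^N\le e^{-N\beta^2/2}$. By Markov's inequality, this also bounds the probability that the ratio is at least one. A union bound gives the stated $N$.

**(ii)** Identify reachable histories with equal $F_\infty$. The classes form a recursive abstraction with at most $n$ states, which we call the true states. Let $N_0$ be the sample size in (i) for $|\Phi|=1$, accuracy $\beta/2$ and confidence $\delta/4$. Put

$$G=n|A||Y|,\qquad\theta=\min\{\beta^2/8,\ \delta/(4N_0)\}.$$

Any two prefix events are nested or disjoint, so these events have VC dimension at most two. By the VC inequality, a sample of $m=\tilde O(\mu^{-2})$ uniform continuations estimates all prefix probabilities within $\mu/5$, except with probability $\delta/(4(G+1))$.

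We grow a partial transition graph, keeping the following invariant: its vertices correspond to distinct true states, its edges are true transitions, and each vertex stores $m$ uniform continuations from its state. We start from one vertex for $h_0$.

In each phase, play $O((Gm+\ln(G/\delta))/\theta)$ episodes. Each follows $\sigma$, and switches to the uniform policy if it takes an undefined edge within $\ell$ steps. By the invariant, all episodes leaving through a given edge enter the same true state. Given their prefixes, their continuations are independent draws from its law.

If no undefined edge is taken $m$ times, stop. Otherwise, pick such an edge and compare $m$ of its continuations with each stored sample. Direct the edge to a vertex whose prefix frequencies are all within $\mu/2$, or to a new vertex if there is none. Equal states have empirical distance at most $2\mu/5$, and distinct states at least $3\mu/5$, so the invariant is preserved. We also stop if a vertex beyond the $n$-th is requested, which requires a failed estimate.

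There are at most $G+1$ phases and $G+1$ samples, so all estimates are accurate except with probability $\delta/4$. By a Chernoff bound, except with probability $\delta/4$, every phase whose exit probability exceeds $\theta$ has at least $Gm$ exits and does not stop. Hence $\sigma$ leaves the final graph within $\ell$ steps with probability at most $\theta$.

Complete the graph arbitrarily to a recursive map $\phi$. Let $\mathcal P'$ be the process that gives each vertex the dynamics of its true state. Then $\mathrm{TV}(\mathcal P^\sigma_\ell,\mathcal P'^\sigma_\ell)\le\theta$, so their Hellinger distance is at most $\beta/2$.

Apply (i) with $\Phi=\{\phi\}$ to $N_0$ fresh episodes. Their joint law is within $N_0\theta\le\delta/4$, in total variation, of that of a sample from $\mathcal P'$. So the output is within $\beta/2$ of $\mathcal P'^\sigma_\ell$, except with probability $\delta/2$. The triangle inequality proves (ii).

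**Removing the factor $1/\delta$.** Run this procedure $c=\lceil\log_2(2/\delta)\rceil$ times, with confidence $1/2$ and accuracy $\beta^2/16$. With probability at least $1-\delta/2$, one of the resulting laws $Q_1,\dots,Q_c$ is within $\beta^2/16$ of $\mathcal P^\sigma_\ell$ in total variation.

We select among them by the usual minimum-distance rule. Estimate the probabilities of all events $\{Q_i>Q_j\}$, under $\mathcal P^\sigma_\ell$ and under each $Q_l$, to within $\beta^2/16$ and with total failure probability $\delta/2$. This takes $O(\beta^{-4}\ln(c/\delta))$ real or simulated episodes per law. Return the candidate whose largest estimated discrepancy is least.

The good candidate has estimated discrepancy at most $3\beta^2/16$. So the returned one has true discrepancy at most $5\beta^2/16$ on every listed event. One of these events attains the total variation between the two candidates, which is therefore at most $6\beta^2/16$. The returned law is thus within $7\beta^2/16$ of $\mathcal P^\sigma_\ell$ in total variation, and within $\beta$ in Hellinger distance. ∎

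### A.2 Proof of Lemma 1

Let $b$ be the Hellinger distance between $F_{k+1}(x)$ and $F_{k+1}(x')$, both conditioned on the first action being $a$. Since $d_{k+1}(x,x')^2$ is the average of such squared distances over the actions, $b\le\sqrt{|A|}\,d_{k+1}(x,x')$. Writing $p=D(\cdot\mid x,a)$ and $p'=D(\cdot\mid x',a)$, we have

$$T_ag(x)-T_ag(x')=\sum_y\big(p(y)-p'(y)\big)\big(r(y)+g(x'ay)\big)+\sum_yp(y)\big(g(xay)-g(x'ay)\big).$$

The first sum compares expectations of a $[0,2]$-valued function, taken to be zero at $\zeta$. Its absolute value is at most $2b$. The second is at most $\kappa\sum_yp(y)\,d_k(xay,x'ay)$ in absolute value, which is at most $2\kappa b$ by (1) and Jensen's inequality. The total is at most $4\kappa b\le\Lambda d_{k+1}(x,x')$. Taking a maximum over actions preserves the Lipschitz constant. ∎

### A.3 Proof of Theorem 3

Within a round, $\hat{\mathbb E}$ denotes the average over the $J$ episodes of Line 8. For an episode, $h_t$ is its history of length $t$ and $a_t$ is the action taken there. Every term evaluated at $h_t$ is zero if the episode has already ended. For a stored node $x=(\mathcal M_t,h)$, let $e(x)=d_{k+1}(x,h)$ be its prediction error, and put $e_t=e(\mathcal M_t,h_t)$.

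Let $V(\pi)\le v_\pi(h_0)$ be the expected reward in the first $H$ steps. Define

$$Z=\sum_{t<H}\big(T_{a_t}g_{t+1}(h_t)-g_{t+1}(h_{t+1})\big)+g_H(h_H).$$

The $t$-th summand has the same expectation as the reward that follows $a_t$. Hence $\mathbb EZ\le V(\pi)+2^{-\lambda}$. Moreover, $Z$ lies in an interval of length $3H+1\le4H$.

**Step 1: the good event.** With probability at least $1-\delta/2$, all $KH$ calls in Line 6 succeed. In the call for step $t$, the policy agrees with the round's final policy on the first $t$ steps and is uniform afterwards. So a successful call gives $\mathbb Ee_t^2\le4\beta^2$, by (1).

Condition on everything before Line 8, and suppose the calls of the round succeeded. For the average $\bar X$ of $J$ independent copies of a variable $X\in[0,1]$, the bound $\mathbb E\exp(X)\le\exp(2\mathbb EX)$ gives

$$\Pr(\bar X\ge2\mathbb EX+\xi)\le\exp(-J\xi).$$

Apply this to $X=e_t^2/2$ with $\xi=\beta^2/2$. Apply Hoeffding's inequality to $Z$ and to the recorded mean $\hat V$. Except with probability $(H+3)\exp(-J\beta^2/2)\le\delta/(2K)$, we obtain

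$$\hat{\mathbb E}e_t^2\le9\beta^2\ \ (t<H),\qquad\hat{\mathbb E}Z\le V(\pi)+2^{-\lambda}+2H\beta,\qquad|\hat V-V(\pi)|\le H\beta.\tag{5}$$

Thus (5) holds in all rounds with probability at least $1-\delta$, and we assume it from now on. By Cauchy–Schwarz, $\hat{\mathbb E}e_t\le3\beta$, and every subcollection $B$ of every stored list satisfies

$$\frac1{|B|}\sum_{x\in B}e(x)\le\sqrt{9\beta^2J/|B|}=\rho(B).\tag{6}$$

**Step 2: optimism.** Let $w$ be a certificate with slack $\eta$. We claim that, in every round and for every reachable $h$ of length $t\le H$,

$$g_t(h)\ge w(h)-(H-t)\eta.\tag{7}$$

This holds for $t=H$. Suppose it holds for $t+1$, and let $x=(\mathcal M,h')$ be stored in $\mathcal L_t$. Then $h'$ is reachable and has length $t$. We have

$$\begin{aligned}
Tg_{t+1}(x)+\kappa d_k(h,x)&\ge Tg_{t+1}(h')+\kappa d_k(h,h')-(\Lambda+\kappa)e(x)\\
&\ge Tw(h')+\kappa d_k(h,h')-(H-t-1)\eta-2\Lambda e(x)\\
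&\ge w(h)-(H-t)\eta-2\Lambda e(x).
\end{aligned}$$

The first line uses Lemma 1 and the triangle inequality, the second the induction hypothesis, and the third (3). Averaging over $B$ and using (6) shows that every bracket in (4) is at least $w(h)-(H-t)\eta$. Since $w\le1$, (7) follows.

**Step 3: the value of a round.** Define the residual

$$\Gamma=\sum_{t<H}\hat{\mathbb E}\big[g_t(h_t)-Tg_{t+1}(h_t)\big].$$

On every episode, telescoping gives

$$g_0(h_0)=Z+\sum_{t<H}\big(g_t(h_t)-T_{a_t}g_{t+1}(h_t)\big).$$

The action $a_t$ is greedy at $(\mathcal M_t,h_t)$. Two applications of Lemma 1 therefore give $T_{a_t}g_{t+1}(h_t)\ge Tg_{t+1}(h_t)-2\Lambda e_t$. Averaging, and using (5), $2^{-\lambda}\le\beta$ and $\Lambda\ge4$, we get

$$g_0(h_0)\le V(\pi)+\Gamma+6\Lambda H\beta+3H\beta\le V(\pi)+\Gamma+0.07\epsilon.\tag{8}$$

We next show, for each choice of $K$, that some round has $\Gamma\le\epsilon/4$.

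Let $\alpha$ be the abstraction, and let $S$ be its set of values on reachable histories. In a given round, let $B_{t,s}$ consist of the new nodes in $\mathcal L_t$ whose history has state $s$. Put $m_{t,s}=|B_{t,s}|/J$. Summing over the non-empty $B_{t,s}$,

$$\sum_sm_{t,s}\,\rho(B_{t,s})=3\beta\sum_s\sqrt{m_{t,s}}\le3\beta\sqrt n.\tag{9}$$

A superscript $+$ marks a quantity computed after the new lists have been added.

**Step 4: progress at depth $k$.** Since $g_t$ is Lipschitz for $d_k$, its value on a reachable history depends only on the state. We may therefore write $g_t(s)$.

Let $h$ be reachable with $\alpha(h)=s$, and let $x=(\mathcal M_t,h')\in B_{t,s}$. Then

$$d_k(h,x)=d_k(h',x)\le e(x),\qquad Tg^+_{t+1}(x)\le Tg_{t+1}(x)\le Tg_{t+1}(h')+\Lambda e(x).$$

Choosing $B=B_{t,s}$ in (4) and using (6) gives

$$g_t^+(s)\le\frac1{|B_{t,s}|}\sum_{(\mathcal M_t,h')\in B_{t,s}}Tg_{t+1}(h')+4\Lambda\rho(B_{t,s}).$$

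Multiply by $m_{t,s}$ and sum over $s$ and $t$. By (9), $m_{t,s}\le1$ and $g_t^+\le g_t$,

$$\Gamma\le\sum_{t<H}\sum_{s\in S}\big(g_t(s)-g_t^+(s)\big)+12\Lambda H\beta\sqrt n.$$

Over all rounds, the double sum telescopes to at most $nH$. If $K\ge8nH/\epsilon$, some round therefore has $\Gamma\le\epsilon/8+0.12\epsilon\le\epsilon/4$.

**Step 5: progress at depth $k+1$.** Now $d_{k+1}(h,x)$ depends on a reachable $h$ only through its state $s$. Define

$$u_t(s)=\min\Big\{1,\ \min_B\Big[\rho(B)+\frac1{|B|}\sum_{x\in B}d_{k+1}(s,x)\Big]\Big\},$$

with $B$ ranging as in (4). For every reachable $h$ with state $s$,

$$g_t(h)-Tg_{t+1}(h)\le2\Lambda u_t(s).$$

This is immediate if $u_t(s)=1$. Otherwise it follows by inserting the minimising $B$ into (4) and applying Lemma 1. Also, (6) gives $u_t^+(s)\le2\rho(B_{t,s})$ whenever $B_{t,s}$ is non-empty.

There are at most $nH$ numbers $u_t(s)$. They lie in $[\beta,1]$ and never increase. So at most $nH\log_2(1/\beta)<nH\lambda$ rounds have $u_t^+(s)<u_t(s)/2$ for some $t,s$. If $K=nH\lambda$, some round has $u_t(s)\le2u_t^+(s)$ for all $t,s$. In that round, (9) gives

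$$\Gamma\le8\Lambda\sum_{t,s}m_{t,s}\,\rho(B_{t,s})\le24\Lambda H\beta\sqrt n\le\epsilon/4.$$

**Step 6: conclusion.** By (7) and (8), a round with $\Gamma\le\epsilon/4$ has

$$V(\pi)\ge w(h_0)-H\eta-0.32\epsilon.$$

By (5), the selection in Line 11 loses at most $2H\beta\le\epsilon/200$. This proves the value guarantee. The good event does not depend on $w$, so the guarantee holds for all certificates at once.

The episode count follows from Lines 6 and 8. For the computation, store $Tg_{t+1}(x)$ at the at most $KJ$ nodes of each $\mathcal L_t$, working backwards in $t$. Each stored number takes $|A||Y|$ evaluations of $g_{t+1}$. Each evaluation takes at most $KJ$ distance computations and one sort per list. Choosing an action takes another $|A||Y|$ evaluations. ∎

### A.4 Proof of Corollary 1

**(a)** Let $\Phi$ be the set of recursive maps to $\{1,\dots,n\}$ with initial state $1$. Then $\ln|\Phi|\le n|A||Y|\ln n$. The true abstraction has every depth, so we take $K=nH\lambda$.

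By (2) and the choice of $\lambda$, we have $d_\infty\le d_H+\beta$. So every $(\kappa,\infty)$-certificate with no slack, and in particular $v_*$, is a $(\kappa,H)$-certificate with slack $\kappa\beta$. Since $H\kappa\beta\le\epsilon/400$, Theorem 3 gives an $\epsilon$-optimal policy. The episode bound follows from Theorem 2(i) and

$$\beta^{-2}=O\big(\kappa^2|A|H^2n/\epsilon^2\big),\qquad H=\tilde O(L).$$

It remains to compute distances. We have $d_j^2=2-2c_j$, where $c_0\equiv1$ and

$$c_{j+1}(x,x')=\frac1{|A|}\sum_a\Big[\sqrt{D(\zeta\mid x,a)D(\zeta\mid x',a)}+\sum_y\sqrt{D(y\mid x,a)D(y\mid x',a)}\;c_j(xay,x'ay)\Big].$$

For hypotheses with recursive abstractions, this is a polynomial-time dynamic program over pairs of states.

**(b)** The function $v_*$ is a $(\kappa,1)$-certificate with no slack. Apply Theorem 3 with $K=\lceil8nH/\epsilon\rceil$, together with Theorem 2(i). The distance $d_1$ is computed directly from $D$.

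**(c)** By Theorem 1, $1/\mu\ge1/\nu$. Repeat the proof of (a) with the state-merging module of Appendix A.1.

Finally, consider the doubling scheme. With probability at least $1-\delta$, (5) holds in all its runs, so every recorded mean is within $\epsilon/400$ of the corresponding $V(\pi)$. Step 6 then applies to the best recorded policy from the first sufficiently large $\kappa$ onwards. The costs up to that run form a geometric sum, up to logarithmic factors. ∎

### A.5 Proof of Theorem 4

Let $\gamma=4\bar\nu\epsilon\le1/4$ and $m=\lceil4\log_2(1/\gamma)\rceil\ge8$. For $z\in\{0,1\}^m$, call a history of length at most $m$ *correct* if its actions form a prefix of $z$. Define $\mathcal P_z$ as follows.

- At a history of length less than $m$, the reward is zero. The observation is a bit with mean $1/2+\gamma$ if the history is correct, and mean $1/2$ otherwise.
- At a history of length $m$, the observation is zero. The reward is $4\epsilon$ if the history is correct, and zero otherwise.
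- The next action ends the episode.

This is an RDP with $O(m)$ states and $L=m+2$. Correct histories have optimal value $4\epsilon$, and all others have value zero. A correct and an incorrect history of equal length have $d_1\ge\gamma$. Hence $\nu_1\ge\bar\nu$.

We may assume the algorithm plays exactly $E$ episodes. Append one episode played with its output, and let $W_z$ be the event that one of the $E+1$ episodes begins with the actions $z$. An $\epsilon$-optimal policy plays $z$ with probability at least $3/4$. So $W_z$ has probability at least $9/16$ under $\mathcal P_z$.

Let $Q_z$ be the law of the interaction when all rewards of $\mathcal P_z$ are set to zero. The two interactions coincide until $z$ has been played, so $Q_z(W_z)\ge9/16$. Let $Q$ be the law when, in addition, the first $m$ observations of every episode are fair bits. Since $\sum_zQ(W_z)\le E+1$, some $z$ has $Q(W_z)\le(E+1)2^{-m}$.

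If $E+1>2^{m/2}$, then $E+1>\gamma^{-2}$ and the claim holds. Otherwise $Q(W_z)\le2^{-m/2}$. A bit with bias $\gamma$ has divergence at most $4\gamma^2$ from a fair bit. The binary divergence satisfies $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$. By the chain rule and data processing,

$$4\gamma^2m(E+1)\ge\mathrm{KL}(Q_z\|Q)\ge\frac9{16}\cdot\frac m2\ln2-\ln2\ge\frac m8\ln2.$$

Therefore $E+1\ge\ln2/(32\gamma^2)\ge1/(800\,\bar\nu^2\epsilon^2)$. ∎

## B Domains

All three domains have actions $\{0,1\}$.

**Cued Corridor.** The first step shows a uniform pair $(b,p)\in\{0,1\}\times\{0,\frac12,1\}$, and later observations are blank. The second step pays $1/2$ if the action equals a fresh bit with mean $p$. At each of the next $m$ steps, one fixed unknown action continues the episode and the other ends it. The following step pays $1/2$ if the action equals $b$, and the next action ends the episode. The process has a recursive abstraction with $O(m)$ states.

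At length one, the optimal value is $3/4$ if $p=\frac12$ and $1$ otherwise, and histories with different $p$ have $d_1\ge1/2$. At any other length, all reachable histories have the same value. Hence $\nu_1=1$, and Corollary 1 gives a bound polynomial in $m$.

The futures after cues $(0,p)$ and $(1,p)$ are at total variation distance $2^{-m}$, so $\mu\le2^{-m}$. These two states cannot be merged, because an optimal continuation for one loses $1/2$ at the other. Random play reaches the end of the corridor with probability only $2^{-m}$.

Finally, the law of the future after $(b,\frac12)$ is the average of the laws after $(b,0)$ and $(b,1)$, while its optimal value is not the average of theirs. So $v_*$ is not the expectation of any function of the future.

**Hidden Lock.** The first $m$ steps show blanks and pay nothing. If their actions spell an unknown word $z$, action $1$ then pays one; otherwise action $0$ does. The next action ends the episode. Histories of equal length have equal optimal values, so $\nu_1=1$. An episode that misses $z$ rules out only the word it played. Identifying the minimal abstraction, which determines $z$, therefore takes $\Omega(2^m)$ episodes.

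**Majority Bandit.** Each action ends the episode with probability $1/2$. Otherwise the agent sees a fair bit, and it receives reward one if its action equals the majority of the earlier bits, with ties resolved as zero. The majority is a two-state Markov abstraction of depth one. No recursive abstraction exists, since a finite automaton cannot compute majority. The optimal value is constant, so $\nu_1=1$, and Corollary 1(b) applies to any finite class $\Phi$ that contains this map.
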